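# THE SEMIDEFINITE BOUND FOR RESTRICTED ISOMETRY CONSTANTS LOSES MORE THAN ANY POLYNOMIAL IN THE SPARSITY

Claude

*Autonomous unpublished manuscript*

**Abstract**

Restricted isometry constants are hard to compute, and the standard computable substitute is a semidefinite relaxation. On random matrices it loses only a square root in the sparsity. We prove that on general matrices its loss exceeds every polynomial. For every large $k$ we construct a tight frame with normalized columns whose restricted isometry constant of order $\exp((\log k)^{1+c})$ tends to zero, while the relaxation of order $k$ returns, asymptotically, only the extreme eigenvalues of the whole Gram matrix. Here $c>0$ is an absolute constant. The result is unconditional, but it concerns this relaxation and related bounds, not all algorithms. We also give a different polynomial-time bound, which lies between the constant of order $k$ and twice the constant of order $\exp(O(\log^2k))$. It yields a computable condition under which orthogonal matching pursuit recovers all $k$-sparse signals from noiseless data in $30k$ iterations.

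*Mathematics subject classification:* 94A12, 90C22, 68Q17, 15B48.

*Key words:* Compressed sensing, Restricted isometry constant (RIC), Computable condition, Semidefinite relaxation, Orthogonal matching pursuit (OMP).

## 1. Introduction

A recovery guarantee for a given sensing matrix is useful only if its hypothesis can be verified. Consider the model

$$y=\Phi\beta, \tag{1.1}$$

where $\Phi=(\phi_1,\dots,\phi_n)\in\mathbb R^{m\times n}$ is known and $\beta$ is $k$-sparse, that is, has at most $k$ nonzero entries. All sensing matrices below satisfy $\|\phi_i\|_2=1$. Most guarantees are stated in terms of the following constant.

**Definition 1.1.** ([5]) *The restricted isometry constant $\delta_k^\Phi$ is the maximum of $\big|\|\Phi x\|_2^2-1\big|$ over all $k$-sparse unit vectors $x$.*

For example, Zhang [22] proved that if $\delta_{31k}^\Phi<1/3$, then OMP recovers every $k$-sparse $\beta$ in (1.1) within $30k$ iterations. But computing $\delta_k^\Phi$ is NP-hard [2]. For this reason Liao, Xie, Yang and Wang [16] worked with the restricted orthogonality constant

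$$\theta_{1,k}^\Phi=\max_i\ \max_{i\notin\Lambda,\ |\Lambda|\le k}\|\Phi_\Lambda^T\phi_i\|_2, \tag{1.2}$$

which is found by sorting. They bounded $\delta_k^\Phi$ by $\sqrt{k-1}\,\theta_{1,k-1}^\Phi$ and obtained the sharp computable condition $\sqrt k\,\theta_{1,k}^\Phi+\sqrt{k-1}\,\theta_{1,k-1}^\Phi<1$ for recovery in $k$ iterations.

This raises the question of how much sparsity is lost when the RIC is replaced by a computable quantity. For (1.2) the loss is unbounded. If two columns have inner product $1/10$ and all other pairs are orthogonal, then every RIC is at most $1/10$, yet the condition fails for $k\ge26$. The standard way to use more of the matrix is the relaxation of d'Aspremont, El Ghaoui, Jordan and Lanckriet [7]; see [15] for its use in compressed sensing.

**Definition 1.2.** *Let $\sigma_k^-(\Phi)$ and $\sigma_k^+(\Phi)$ be the minimum and the maximum of $\operatorname{tr}(\Phi^T\Phi X)$ subject to*

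$$X\succeq0,\qquad \operatorname{tr}X=1,\qquad \sum_{i,j}|X_{ij}|\le k. \tag{1.3}$$

Taking $X=xx^T$ shows that $\sigma_k^-\le\|\Phi x\|_2^2\le\sigma_k^+$ for every $k$-sparse unit vector $x$.

Earlier results point to a loss of a square root. For a Gaussian matrix with a small RIC up to order $K\asymp m/\log n$, the mutual coherence, and hence (1.3), certifies order $c\sqrt K$. In random models this is the scale at which the relaxation is known to fail [14], and there is evidence that every efficient method fails there [8, 20]. For arbitrary matrices, Juditsky and Nemirovski [13] showed that a small $\delta_K^\Phi$ always lets a linear program certify recovery by $\ell_1$-minimization at sparsity $c\sqrt K$.

For the RIC itself, worst-case hardness results allow a constant-factor loss in sparsity [17, 21]. The gap instance of [6] compares the relaxation with the true value at the same sparsity. Fast algorithms for a related certification problem, which (1.3) also solves, appear in [12]. To our knowledge, it was not known whether a small $\delta_K^\Phi$ always lets (1.3) certify order $\sqrt K$, or at least some fixed power of $K$.

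In this paper we show that it does not. There is an absolute constant $c>0$ such that, for every large $k$, some tight frame $\Phi$ with $m/n=o(1)$ satisfies

$$\delta_K^\Phi=o(1)\ \text{ for }K=\lfloor\exp((\log k)^{1+c})\rfloor,\qquad \sigma_k^-=o(1),\qquad \sigma_k^+=(1-o(1))\frac nm .$$

The eigenvalues of $\Phi^T\Phi$ are $0$ and $n/m$. So the sparsity constraint in (1.3) gains essentially nothing, although $k=K^{o(1)}$. On the same matrices the test of [13] succeeds at order $c\sqrt K$.

We also give a computable number $\gamma_k^\Phi$, built from (1.2), such that

$$\delta_k^\Phi\le\gamma_k^\Phi\le2\delta_K^\Phi,\qquad K=\exp(O(\log^2k)),$$

for all $m$ and $n$. This second result is elementary. It shows that a quasi-polynomial loss can be achieved by some computable bound.

Section 2 constructs a function that is enclosed between polynomials of low degree, but whose value cannot be biased by the square of a polynomial of much higher degree. Section 3 turns such functions into sensing matrices. Section 4 proves the two results.

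## 2. Notations and Preliminaries

Let $\zeta=\exp(2\pi\mathrm i/3)$. Expectations and norms of functions on $\mathbb F_3^N$ refer to the uniform measure, and $\mathbb E_S$ averages over the coordinates in $S$. Every function has an expansion $f(w)=\sum_a\hat f(a)\zeta^{a\cdot w}$. The degree of a term is the number $|a|$ of nonzero entries of $a$, and $\mathcal P_D$ keeps the terms of degree at most $D$. A function has degree at most $D$ exactly when it is a sum of functions of at most $D$ coordinates each.

For real $g$, let

$$\operatorname{Inf}_i(g)=\mathbb E(g-\mathbb E_ig)^2=\tfrac12\mathbb E\big(g(w)-g(w')\big)^2,\qquad \operatorname{Inf}(g)=\sum_i\operatorname{Inf}_i(g), \tag{2.1}$$

where $w'$ is $w$ with coordinate $i$ resampled. We use two standard facts [19]. First,

$$\operatorname{Inf}(g)=\sum_a|a||\hat g(a)|^2\ge\operatorname{Var}g .$$

Second, let $u$ be a product of $M$ unimodular functions of distinct single coordinates, each of variance $v$. Then $|a|$ has the binomial law with parameters $M,v$ under the weights $|\hat u(a)|^2$.

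Throughout, $M$ is a sufficiently large absolute constant. In this section $o(1)$ refers to $M\to\infty$, and $c_0$ denotes positive absolute constants. Define, over $\mathbb F_3$,

$$F_1(w_0,\dots,w_M)=w_0+w_1^2+\dots+w_M^2 .$$

Let $F_0$ be the identity on $\mathbb F_3$. Let $F_h$ be $F_1$ applied to $M+1$ copies of $F_{h-1}$ on disjoint sets of variables. Then $F_h$ has $(M+1)^h$ variables and is uniformly distributed. Amplifying a constant-factor gap by such a recursion is a classical device; see, e.g., [18].

We call an $\mathbb F_3$-valued function $F$ *$(d,\varepsilon)$-sandwiched* if there are real functions $p_0,p_1,p_2,\rho$ of degree at most $d$ with

$$p_0+p_1+p_2=1,\qquad |1_{\{F=b\}}-p_b|\le\rho\ \text{ pointwise for all }b,\qquad \mathbb E\rho\le\varepsilon .$$

Sandwiching polynomials come from the study of bounded independence [3]. Sums modulo 3 were examined in that setting in [4], and compositions of sandwiching polynomials in [10].

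**Lemma 2.1.** *$F_1$ is $(0.45M,M^{-300})$-sandwiched.*

*Proof.* Let $Z$ count the nonzero entries among $w_1,\dots,w_M$, so that $Z$ has degree one. Put $u_\tau=\exp(\mathrm i\tau Z)$ for $0\le\tau\le\pi/3$. Then $\zeta^{F_1}=\zeta^{w_0}u_{\pi/3}^2$. Each factor of $u_\tau$ has variance $\frac29|\exp(\mathrm i\tau)-1|^2\le\frac29$.

Let $D=\lfloor0.224M\rfloor$ and $v_\tau=\mathcal P_Du_\tau$. The function

$$r_\tau=\mathrm iZv_\tau-\partial_\tau v_\tau=-\mathrm iZ(I-\mathcal P_D)u_\tau+\mathrm i(I-\mathcal P_D)Z(I-\mathcal P_{D-1})u_\tau$$

has degree at most $D+1$. Since $0.224>2/9$ and $|Z|\le M$, the binomial tail bound [11] gives $\|r_\tau\|_2\le\exp(-c_0M)$.

We have $\partial_\tau(\bar u_\tau v_\tau)=-\bar u_\tau r_\tau$ and $\bar u_0v_0=1$. Write $u,v$ for $u_{\pi/3},v_{\pi/3}$. Integration and the Cauchy–Schwarz inequality give, pointwise,

$$|u-v|^2\le R:=\frac\pi3\int_0^{\pi/3}|r_\tau|^2\,d\tau .$$

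Here $R$ has degree at most $2D+2\le0.45M$, and $\mathbb ER\le\eta^2$ for some $\eta=\exp(-c_0M)$. Hence

$$|u^2-v^2|\le2|u-v|+|u-v|^2\le\rho:=\eta+R/\eta+R,\qquad \mathbb E\rho\le3\eta\le M^{-300}.$$

Take $p_b=\frac13\big(1+2\operatorname{Re}(\zeta^{w_0-b}v^2)\big)$. $\square$

The next lemma shows that composition multiplies the error by only $O(M)$.

**Lemma 2.2.** *Let $F$ be uniformly distributed and $(d,\varepsilon)$-sandwiched, with $\varepsilon\le M^{-2}$. Let $\mathbf F$ be the vector of $M+1$ copies of $F$ on disjoint variables. There is a linear map $u\mapsto u^\sharp$ from real functions on $\mathbb F_3^{M+1}$ to functions of these variables, with $1^\sharp=1$ and the following property.*

*For every $Q\ge0$ of degree at most $D$, there is a function $\rho'$ of degree at most $(D+M/100)d$ with $\mathbb E\rho'\le11M\varepsilon\,\mathbb EQ$, such that*

$$\deg u^\sharp\le Dd\quad\text{and}\quad|u(\mathbf F)-u^\sharp|\le\rho'\qquad\text{whenever }\deg u\le D\text{ and }|u|\le Q .$$

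*Proof.* For $z=(z_0,\dots,z_M)$ with $z_i\in\mathbb R^3$, put

$$u[z]=\sum_wu(w)\prod_iz_i(w_i).$$

If $u$ does not depend on $w_i$ and the entries of $z_i$ sum to one, then $z_i$ drops out.

For the $i$th copy of $F$, let $\chi_i\in\mathbb R^3$ be the indicator vector of its value, $\mathbf p_i$ the vector of approximants, and $\rho_i$ the error bound. Put $r_i=\mathbf p_i-\chi_i$ and $\boldsymbol\rho_i=\rho_i(1,1,1)$. Then $u[\chi]=u(\mathbf F)$. Define $u^\sharp=u[\mathbf p]$, which has degree at most $Dd$.

Expand

$$u[\chi+\lambda r]=\sum_a\lambda^au_a,\qquad Q[\chi+\lambda r+\tau\boldsymbol\rho]=\sum_{a,s}\lambda^a\tau^sQ_{a,s}.$$

With $\rho^S=\prod_{i\in S}\rho_i$, the coefficient of $\tau^s$ in the second expression is $3^s\sum_{|S|=s}\rho^S(\mathbb E_SQ)[\chi+\lambda r]$. The entries of $\chi_i+\lambda r_i$ sum to one. Therefore $u_a=Q_{a,s}=0$ for $a>D$, and

$$V_s:=\sum_aQ_{a,s}=3^s\sum_{|S|=s}\rho^S(\mathbb E_SQ)[\mathbf p] \tag{2.2}$$

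has degree at most $(D+s)d$.

Put $W_j=Q_{0,j}\ge0$. Since $Q\ge|u|$, $\chi\ge0$ and $|r|\le\boldsymbol\rho$, termwise comparison gives

$$|u_j|\le W_j,\qquad |Q_{a,s}|\le\binom{a+s}sW_{a+s}.$$

Likewise, $r+3\boldsymbol\rho\ge2\boldsymbol\rho$ gives $\sum_{a+s=j}3^sQ_{a,s}\ge2^jW_j$. Removing the term $s=0$, we get

$$\sum_{a+s=j,\ s\ge1}3^sQ_{a,s}\ge W_j\ge|u_j|\qquad(j\ge1). \tag{2.3}$$

Let $t=\lfloor M/100\rfloor$ and $\Sigma_j=\sum_{|S|=j}\rho^S$, and define

$$\rho'=\sum_{s=1}^t3^sV_s+45^{M+1}\,\mathbb EQ\sum_{t<j\le D+t}\Sigma_j .$$

This function has the stated degree. Group the terms $3^sQ_{a,s}$ of the first sum by $j=a+s$. A group with $j\le t$ is at least $|u_j|$, by (2.3). A group with $t<j\le D+t$ has modulus at most $4^jW_j$. Since $\max Q\le3^{M+1}\mathbb EQ$, we have

$$(4^j+1)W_j\le45^{M+1}\,\mathbb EQ\;\Sigma_j .$$

Thus the second sum covers these groups and the remaining $|u_j|$. It follows that $\rho'\ge\sum_{j\ge1}|u_j|\ge|u^\sharp-u(\mathbf F)|$.

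Finally, the entries of $\mathbb E\mathbf p_i$ lie in $[0,\frac13+\varepsilon]$. By (2.2) and the independence of the copies,

$$\mathbb E\rho'\le\Big[(1+3\varepsilon)^{M+1}\big((1+9\varepsilon)^{M+1}-1\big)+90^{M+1}\varepsilon^{t+1}\Big]\mathbb EQ\le11M\varepsilon\,\mathbb EQ,$$

because $\varepsilon\le M^{-2}$ and $M$ is large. $\square$

**Proposition 2.1.** *For all integers $h\ge0$ and $\ell\ge1$, the function $F_h$ is $(d_{h,\ell},M^{-2\ell})$-sandwiched, where $d_{h,\ell}=(0.47M)^h\,1.02^\ell$.*

*Proof.* We use induction on $h$, for all $\ell$ at once. The case $h=0$ is clear.

Let $P_b$ and $Q$ be the approximants and the error bound of Lemma 2.1, and put $R_b=1_{\{F_1=b\}}-P_b$. With $\mathbf F$ formed from $F_{h-1}$,

$$1_{\{F_h=b\}}=P_b(\mathbf F)+R_b(\mathbf F),\qquad |P_b|\le1+Q,\qquad |R_b|\le Q .$$

Apply Lemma 2.2 to $P_b$ and $1+Q$, using the induction hypothesis at $\ell+1$. The degrees are at most $0.46M\,d_{h-1,\ell+1}\le d_{h,\ell}$. The error bound has mean at most $22M^{-2\ell-1}$, and the approximants sum to one.

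If $\ell\le100$, approximate $R_b(\mathbf F)$ by zero. Lemma 2.2 with $u=Q$, again at $\ell+1$, gives $|R_b(\mathbf F)|\le Q^\sharp+\rho'$. This bound has degree at most $d_{h,\ell}$ and mean at most $\mathbb EQ+2\mathbb E\rho'\le2M^{-300}$.

If $\ell>100$, apply Lemma 2.2 to $R_b$ and $Q$ with $D=M+1$, using the induction hypothesis at $\ell-100$. The degrees are at most $2M\,d_{h-1,\ell-100}\le d_{h,\ell}$, since $1.02^{100}>7$. The error bound has mean at most $11M^{-2\ell-99}$, and the approximants sum to zero.

In both cases the two error bounds add up to a function of mean at most $M^{-2\ell}$. $\square$

We now turn to the opposite estimate. For a function $g\ge0$ and a map $H$ on the same space, put

$$g_H(b)=\mathbb E[g^2\mid H=b]^{1/2}.$$

**Lemma 2.3.** *Every $g\ge0$ on $\mathbb F_3^{M+1}$ satisfies $\operatorname{Var}(g_{F_1})\le\operatorname{Inf}(g)/(0.49M)$.*

*Proof.* Normalize $\mathbb Eg^2=1$, and write $\mathcal I=\operatorname{Inf}(g)$ and $\tilde g=g_{F_1}$.

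*Case 1: $\mathcal I\ge25$.* Let $J$ count the zeros among $w_1,\dots,w_M$, and put

$$\psi(j,b)=\big(\mathbb E[g^21_{\{J=j,\,F_1=b\}}]\big)^{1/2}.$$

For $1\le i\le M$, let $g_i'$ be the value of $g$ at $w_i=0$, and let $g_i''$ be the mean of its values at $w_i=1,2$. Then $\mathbb E_ig=\frac13g_i'+\frac23g_i''$, and

$$(g_i')^2=3\,\mathbb E_i[g^21_{\{w_i=0\}}],\qquad (g_i'')^2\le\tfrac32\,\mathbb E_i[g^21_{\{w_i\ne0\}}].$$

Setting a nonzero $w_i$ to zero changes $(J,F_1)$ from $(j,b)$ to $(j+1,b-1)$. Expand the squares in $\mathcal I\ge\sum_{i=1}^M\big(1-\mathbb E(\mathbb E_ig)^2\big)$. Group the cross terms by $(j,b)$ and apply the Cauchy–Schwarz inequality to each group. This gives

$$3\mathcal I\ge\sum_{j,b}(M+j)\psi(j,b)^2-\sum_{j,b}2\sqrt{2(j+1)(M-j)}\;\psi(j,b)\psi(j+1,b-1).$$

The coefficient in the second sum is at most $M+(j+2)$. Moreover,

$$\sum_{j,b}(j+2)\psi(j,b)\psi(j+1,b-1)\le\sum_{j,b}(j+\tfrac32)\psi(j,b)^2,$$

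$$\sum_{j,b}\psi(j,b)\psi(j+1,b-1)\le\tfrac13\sum_b\tilde g(b)\tilde g(b-1)=1-\tfrac32\operatorname{Var}\tilde g .$$

Since $\sum\psi^2=1$, we obtain $M\operatorname{Var}\tilde g\le2\mathcal I+1\le2.04\,\mathcal I\le\mathcal I/0.49$.

*Case 2: $\mathcal I<25$.* Put $\omega=\zeta^{F_1}$ and $z=\mathbb E[g^2\omega]$. Then $\tilde g(b)^2=1+2\operatorname{Re}(\zeta^{-b}z)$, so for small $|z|$,

$$\operatorname{Var}\tilde g\le\mathbb E(\tilde g-1)^2=\big(\tfrac12+O(|z|)\big)|z|^2. \tag{2.4}$$

Each $\zeta^{w_i^2}$ has variance $2/3$. Hence $\omega'=\mathcal P_{0.62M}\,\omega$ satisfies $\|\omega'\|_2\le\exp(-c_0M)$. Write $g=u+v$ with $u=\mathcal P_{M^{2/3}}\,g$. Counting characters gives $\|u\|_\infty\le\exp(o(M))$. Also $\operatorname{Var}u\le\mathcal I$ and $\|v\|_2^2\le\mathcal IM^{-2/3}$. Using $\mathbb E\omega=0$, we find

$$|\mathbb E[v^2\omega]|\le5\sqrt{\mathcal I}\,M^{-2/3},\qquad |\mathbb E[u^2\omega]|=\big|\mathbb E[(u^2-(\mathbb Eu)^2)\omega']\big|\le2\|u\|_\infty\|\omega'\|_2\sqrt{\mathcal I}.$$

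Both quantities are at most $o(1)\sqrt{\mathcal I/M}$, and so is $|\mathbb E[uv\omega']|$.

Choose $|\alpha|=1$ with $\alpha z=|z|$, and let $f=u\operatorname{Re}(\alpha(\omega-\omega'))$. All terms of $f$ have degree at least $0.6M$. Since $\omega^2=\bar\omega$,

$$\|f\|_2^2=\tfrac12\mathbb Eu^2+\tfrac12\operatorname{Re}\big(\alpha^2\mathbb E[u^2\bar\omega]\big)+o(1)\le\tfrac12+o(1).$$

The part of $v$ of degree at least $0.6M$ has squared norm at most $\mathcal I/(0.6M)$. Therefore

$$|z|\le2|\mathbb E[vf]|+o(1)\sqrt{\mathcal I/M}\le(1+o(1))\sqrt{2\mathcal I/(0.6M)} .$$

Now (2.4) gives $\operatorname{Var}\tilde g\le(1+o(1))\,\mathcal I/(0.6M)$, uniformly in $g$. $\square$

**Proposition 2.2.** *Let $H:\mathbb F_3^N\to\mathbb F_3^r$ consist of $r$ copies of $F_h$ on disjoint variables, where $N=r(M+1)^h$. Then every $g\ge0$ satisfies*

$$\operatorname{Var}(g_H)\le(0.49M)^{-h}\operatorname{Inf}(g).$$

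*Proof.* Split the variables into the blocks read by the lowest copies of $F_1$. Let $H_1$ list the values of these copies, which are independent and uniform.

Fix a block $B$. Let $g'$ be the square root of the conditional mean of $g^2$ given $w_B$ and the values of the other blocks. For fixed values of the other blocks, $g'$ is the $L^2$ norm of $g(w_B,\cdot)$ under a measure that does not depend on $w_B$. By (2.1) and the triangle inequality, $\operatorname{Inf}_i(g')\le\operatorname{Inf}_i(g)$ for $i\in B$.

Apply Lemma 2.3 to $g'$ as a function of $w_B$, and average over the other values. The coordinate of $g_{H_1}$ that corresponds to $B$ then has influence at most $(0.49M)^{-1}\sum_{i\in B}\operatorname{Inf}_i(g)$. Summing over $B$ gives $\operatorname{Inf}(g_{H_1})\le\operatorname{Inf}(g)/(0.49M)$. Repeat this $h$ times and use $\operatorname{Var}\le\operatorname{Inf}$. $\square$

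**Remark 2.1.** Everything that follows rests on the inequality $0.47<0.49$. By Proposition 2.1, a nonnegative density of degree about $(0.47M)^h$ can almost fix the value of $F_h$. By Proposition 2.2, a density $g^2$ can hardly bias it when $\deg g$ is much smaller than $(0.49M)^h$. Feasible points of (1.3) will supply densities of the first kind, while sparse vectors behave like the second kind.

## 3. The Sensing Matrices

Let $H$ and $N$ be as in Proposition 2.2. The matrix is built as follows.

**Construction.**

**Step 1.** Let $C$ be the $3\times3$ cyclic shift, and put

$$U_0=C\otimes\frac12\begin{pmatrix}1&\mathrm i\\-\mathrm i&1\end{pmatrix}+C^T\otimes\frac12\begin{pmatrix}1&-\mathrm i\\ \mathrm i&1\end{pmatrix},\qquad U=U_0^{\otimes5N}.$$

**Step 2.** For $a\in\mathbb F_3^N$ put $U^a=U^{a_1}\otimes\dots\otimes U^{a_N}$, a matrix of size $n=6^{5N^2}$. For a function $f$ on $\mathbb F_3^N$ put $f(U)=\sum_a\hat f(a)U^a$.

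**Step 3.** Take an orthonormal basis of the range of $1_{\{H=0\}}(U)$, multiply it by $3^{r/2}$, and use these vectors as the rows of $\Phi$.

The two $2\times2$ matrices in Step 1 are complementary orthogonal projections and are transposes of each other. Hence $U_0$ is unitary and symmetric, with $U_0^3=I$. Its diagonal is zero, and each row has four nonzero entries, of modulus $1/2$. Thus $U$ and $U^2=\bar U$ have zero diagonal and $2^{10N}$ nonzero entries per row, of modulus $2^{-5N}$. We record three consequences.

(a) The map $f\mapsto f(U)$ preserves products and takes complex conjugates to adjoints. If $f$ is real, then $f(U)$ is both Hermitian and symmetric, hence real. If $f\ge0$, then $f(U)\succeq0$.

(b) Every diagonal entry of $f(U)$ equals $\mathbb Ef$.

(c) If $\deg f\le d$, each row of $f(U)$ has at most $(1+2N2^{10N})^d\le2^{12Nd}$ nonzero entries.

By (a) and (b), $\Phi^T\Phi=3^r1_{\{H=0\}}(U)$ has unit diagonal, $m=n/3^r$, and $\Phi\Phi^T=(n/m)I$.

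The matrices $\Pi_w=1_{\{w\}}(U)$ are orthogonal projections that sum to $I$. For $x\in\mathbb R^n$ define $g_x(w)=3^{N/2}\|\Pi_wx\|_2$. Then

$$x^Tf(U)x=\mathbb E[fg_x^2],\qquad g_x(w)^2=\sum_a\zeta^{-a\cdot w}\,x^TU^ax. \tag{3.1}$$

The next lemma connects sparsity with influence. Its central estimate is an uncertainty principle in the manner of Donoho and Stark [9], applied within fibers of the support.

**Lemma 3.1.** *If $x$ is a $K$-sparse unit vector, then $\operatorname{Inf}(g_x)\le2N^{-1}\log_2K+1$.*

*Proof.* Index the coordinates of $\mathbb R^n$ by tuples $\xi=(\xi_1,\dots,\xi_N)$, following the tensor product in Step 2. Let $S=\operatorname{supp}(x)$. For $\xi\in S$ and $J\subseteq\{1,\dots,N\}$, let $\nu_J(\xi)$ count the points of $S$ that agree with $\xi$ outside $J$. Let $T(\xi)$ be a set $J$ that maximizes $\nu_J(\xi)2^{-N|J|}$. Comparison with $J=\emptyset$ gives

$$|T(\xi)|\le N^{-1}\log_2K. \tag{3.2}$$

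Let $S_T=\{\xi\in S:T(\xi)=T\}$, and let $x_T$ be the part of $x$ supported on $S_T$.

Take $R$ disjoint from $T$, and fix all coordinates outside $T\cup R$. Suppose $\nu$ points of $S$ have these coordinates. By maximality, each of them that lies in $S_T$ satisfies $\nu_T(\xi)\ge\nu2^{-N|R|}$. The sets counted by $\nu_T(\xi)$ are disjoint for different values of $\xi_R$. So on these points of $S_T$,

$$\xi_R\text{ takes at most }2^{N|R|}\text{ values}. \tag{3.3}$$

We claim that

$$|x_T^TU^ax_{T'}|\le2^{-4N}\|x_T\|_2\|x_{T'}\|_2\qquad\text{if }R:=\operatorname{supp}(a)\setminus(T\cup T')\ne\emptyset. \tag{3.4}$$

Let $P$ be the coordinate projection onto the tuples that agree outside $T$ with some point of $S_T$. It fixes $x_T$ and commutes with every operator acting on the factors in $T$. Define $P'$ from $T'$ in the same way. Write $U^a=V_1V_RV_2$, where the three unitaries act on the factors in $T$, $R$ and $T'\setminus T$. Then

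$$\|PU^aP'\|_2=\|V_1PV_RP'V_2\|_2=\|PV_RP'\|_2 .$$

The last matrix is block diagonal with respect to the coordinates outside $R$. By (3.3), each block has at most $2^{N|R|}$ nonzero rows and as many nonzero columns. Its entries have modulus at most $2^{-5N|R|}$. This proves (3.4).

Now fix $i$, and put $x^{(i)}=\sum_{T\not\ni i}x_T$ and $g_i=g_{x^{(i)}}$. There are at most $2^N$ sets $T$, so (3.4) gives $|(x^{(i)})^TU^ax^{(i)}|\le2^{-3N}$ whenever $a_i\ne0$. By (3.1),

$$\big(g_i-(\mathbb E_ig_i^2)^{1/2}\big)^2\le|g_i^2-\mathbb E_ig_i^2|\le(3/8)^N .$$

The triangle inequality gives $\mathbb E(g_x-g_i)^2\le\|x-x^{(i)}\|_2^2$. Since $\operatorname{Inf}_i(g_x)$ is the squared distance from $g_x$ to the functions that do not depend on $w_i$,

$$\operatorname{Inf}_i(g_x)\le2\|x-x^{(i)}\|_2^2+2(3/8)^N .$$

Finally, $\sum_i\|x-x^{(i)}\|_2^2=\sum_{\xi\in S}x_\xi^2|T(\xi)|$. The lemma follows from (3.2) and $2N(3/8)^N\le1$. $\square$

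## 4. Computable Bounds for the RIC

We first prove the limitation of the semidefinite relaxation. We then give a computable bound whose loss is controlled for every matrix.

### 4.1. The semidefinite relaxation

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $k$ be sufficiently large, and put*

$$K=\lfloor\exp((\log k)^{1+c})\rfloor,\qquad\eta=(\log k)^{-c}.$$

*Then there is a matrix $\Phi\in\mathbb R^{m\times n}$ with normalized columns, $\Phi\Phi^T=(n/m)I$, $m\le\eta n$ and $n\le k^{\log_2k}$, such that*

$$\delta_K^\Phi\le\eta,\qquad\sigma_k^-(\Phi)\le\eta,\qquad\sigma_k^+(\Phi)\ge(1-\eta)\frac nm .$$

*The last two inequalities are witnessed by positive semidefinite matrices with diagonal entries $1/n$ and at most $k$ nonzero entries in each row.*

*Proof.* For a large integer $h$, let $\Phi$ be the matrix of Section 3 with $r=\lfloor h/200\rfloor$, so that $N=r(M+1)^h$. Put

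$$k_h=2^{12N(0.475M)^h},\qquad K_h=2^{N(0.48M)^h}.$$

The proof has three parts.

**Part 1.** We bound the RIC. Let $x$ be a unit vector with at most $K_h$ nonzero entries, and put $\tilde g=(g_x)_H$. By (3.1), $\mathbb E\tilde g^2=1$ and $\|\Phi x\|_2^2=\tilde g(0)^2$. Lemma 3.1 gives $\operatorname{Inf}(g_x)\le3(0.48M)^h$. Proposition 2.2 then gives $\operatorname{Var}\tilde g\le3(48/49)^h$.

Since $0\le\mathbb E\tilde g\le1$, we have $\|\tilde g-1\|_2^2=2(1-\mathbb E\tilde g)\le2\operatorname{Var}\tilde g$. Hence

$$\big|\|\Phi x\|_2^2-1\big|\le3^r\,\mathbb E|\tilde g^2-1|\le2\cdot3^r\|\tilde g-1\|_2\le5\cdot3^r(48/49)^{h/2}\le5\exp(-h/250). \tag{4.1}$$

**Part 2.** We construct the feasible points. Apply Proposition 2.1 with $\ell=\lceil h/2\rceil$, and put $f_b=p_b+\rho$. Then

$$1_{\{F_h=b\}}\le f_b\le1_{\{F_h=b\}}+2\rho,\qquad\mathbb E\rho\le M^{-h}.$$

Let $f_-$ be $f_1$ evaluated on the variables of the first copy of $F_h$. Let $f_+$ be the product of $f_0$ over all $r$ copies. Both are nonnegative. Since $0.47\sqrt{1.02}<0.475$, their degrees are at most $r\,d_{h,\ell}\le(0.475M)^h$ for large $h$.

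Define

$$X_\pm=\frac{f_\pm(U)}{n\,\mathbb Ef_\pm}.$$

By (a)–(c), these matrices are positive semidefinite, have diagonal entries $1/n$, and have at most $k_h$ nonzero entries per row. All their entries have modulus at most $1/n$, so they satisfy (1.3) for every $k\ge k_h$.

By (a) and (b), $\operatorname{tr}(\Phi^T\Phi X_\pm)=3^r\mathbb E[f_\pm1_{\{H=0\}}]/\mathbb Ef_\pm$. Therefore

$$\operatorname{tr}(\Phi^T\Phi X_-)\le18M^{-h},\qquad\operatorname{tr}(\Phi^T\Phi X_+)\ge\frac{3^r}{(1+6M^{-h})^r}\ge(1-6rM^{-h})\frac nm. \tag{4.2}$$

**Part 3.** We choose $h$. Given $k$, take the largest $h$ with $k_h\le k$. The ratios $\log k_{h+1}/\log k_h$ are bounded by an absolute constant. Thus $h=\Theta(\log\log k)$, and

$$\frac{\log K_h}{\log k}\ge c_1\Big(\frac{0.48}{0.475}\Big)^h$$

for an absolute constant $c_1>0$. For small enough $c$ and large $k$, this gives $K_h\ge K$. The errors in (4.1) and (4.2) and the ratio $m/n=3^{-r}$ decay exponentially in $h$. They are therefore at most $\eta$, after decreasing $c$ if necessary. Finally, $\log_2k\ge12N$, so $\log_2n\le13N^2\le(\log_2k)^2$. $\square$

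The feasible set (1.3) grows with $k$, which gives the following consequence.

**Corollary 4.1.** *For all $\alpha,\varepsilon\in(0,1)$, there are arbitrarily large $K$ and matrices $\Phi$ with normalized columns such that $\delta_K^\Phi\le\varepsilon$, while $\sigma_k^-(\Phi)\le\varepsilon$ and $\sigma_k^+(\Phi)\ge1/\varepsilon$ for every $k\ge K^\alpha$.*

**Remark 4.1.** Combining spectral information with the row bound of [16] does not help. Suppose $\Phi^T\Phi-I=A+B$ with $A,B$ symmetric, and let $\theta$ be the largest $\ell_2$ norm of $k$ entries from one row of $B$. Then $\|A\|_2+\sqrt k\,\theta$ is an upper bound for $\delta_k^\Phi$. For the matrices of Theorem 4.1, every such splitting satisfies

$$\|A\|_2+\sqrt k\,\theta\ge|\operatorname{tr}((A+B)X_-)|\ge1-\eta .$$

Adding the valid constraint $X\preceq k\operatorname{diag}(X)$ to (1.3) does not help either, since $X_\pm$ satisfy it by Gershgorin's theorem.

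**Remark 4.2.** The matrix $X_+$ also gives a gap for sparse principal component analysis. Its value is at least $(1-\eta)/\eta$, whereas every $K$-sparse unit vector has value at most $1+\eta$. Hence no rounding of (1.3) can always keep a constant fraction of the value with a support of size polynomial in $k$, whatever its running time.

### 4.2. A computable condition

The constant (1.2) looks at the largest correlations of one column. We now follow such correlations for several steps. The argument is a trace estimate of the kind used to localize eigenvectors in small-set expansion [1], and we claim no novelty for that technique.

Let $k\ge2$, $\Delta=100k^2$, $t=\lceil\log k\rceil$ and $\Psi=\Phi^T\Phi-I$, where $\log$ is the natural logarithm. In each row of $\Psi$, mark $\Delta$ off-diagonal entries of largest modulus, or all of them if there are fewer. Join $i$ and $j$ if both $\Psi_{ij}$ and $\Psi_{ji}$ are marked. Let $B_i$ be the ball of radius $t$ about $i$ in this graph. Writing $\Psi_B$ for a principal submatrix, define

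$$\gamma_k^\Phi=\frac53\Big(\max_i\|\Psi_{B_i}\|_2+\frac15\theta_{1,\Delta}^\Phi\Big).$$

This takes only sorting and $n$ eigenvalue computations, so it can be evaluated to any accuracy in polynomial time.

**Theorem 4.2.** *For every $\Phi$ with normalized columns and every $k\ge2$,*

$$\delta_k^\Phi\le\gamma_k^\Phi\le2\delta_K^\Phi,\qquad K=(100k^2+1)^{\lceil\log k\rceil}.$$

*Proof.* Write $\theta=\theta_{1,\Delta}^\Phi$. We have $|B_i|\le K$ and $\theta\le\delta_{\Delta+1}^\Phi\le\delta_K^\Phi$, which gives the second inequality.

For the first, let $|S|\le k$. Let $A$ be $\Psi_S$ with the entries at nonadjacent pairs set to zero. By (1.2), each such entry has modulus at most $\theta/\sqrt\Delta$. Hence $\Psi_S-A$ and all its principal submatrices have norm at most $\theta/10$.

A walk of length $t$ from $i$ stays in $B_i$. So, with $e_i$ the $i$th unit vector,

$$\|A\|_2^{2t}\le\sum_{i\in S}\|A^te_i\|_2^2\le k\max_{i\in S}\|A_{S\cap B_i}\|_2^{2t}\le k\Big(\max_i\|\Psi_{B_i}\|_2+\frac\theta{10}\Big)^{2t}.$$

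Since $k^{1/(2t)}\le\exp(1/2)<5/3$, we get $\|\Psi_S\|_2\le\|A\|_2+\theta/10\le\gamma_k^\Phi$. $\square$

Together with the theorem of Zhang quoted in Section 1, this gives a test for OMP.

**Corollary 4.2.** *If $\gamma_{31k}^\Phi<1/3$, then OMP recovers every $k$-sparse $\beta$ in (1.1) within $30k$ iterations. This computable condition holds for every $\Phi$ with normalized columns and $\delta_K^\Phi<1/6$, where $K=\exp(O(\log^2(2k)))$ does not depend on $m$ or $n$.*

**Remark 4.3.** Theorem 4.1 is asymptotic. Its constant $c$ is small, and its matrices have $K=n^{o(1)}$. It does not cover higher levels of the sum-of-squares hierarchy, and it is not a complexity-theoretic lower bound. Theorem 4.2 concerns a different quantity, so the two theorems do not determine the exact loss of (1.3). We have not settled whether some other polynomial-time bound always lies between $\delta_k^\Phi$ and $C\delta_{k^C}^\Phi$ for an absolute constant $C$.
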